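# Coarsest Transit Clusterings of Causal Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

A transit cluster is a set of vertices of a causal diagram that can, under simple conditions, be merged without changing the identifiability of causal effects. A diagram may have exponentially many transit clusters, and they may overlap. We ask whether merging one of them can prevent a better reduction later. We prove that it cannot: if at least one vertex is kept out of the clusters, all maximal sequences of merges end in the same graph. We compute this graph in $O(m\log^2 n)$ time for a connected diagram with $n$ vertices and $m$ edges. We also show that the existing $O(n^3m)$ algorithm for listing connected transit clusters misses some of them. We replace it by a randomized $\tilde O(n^3)$ algorithm, which is optimal up to logarithmic factors and also counts all transit clusters. Finally, we show that counting in $O(m^{2-\varepsilon})$ time would refute the strong exponential time hypothesis.

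## 1. Introduction

Large causal diagrams are hard to read and lead to long identifying functionals. Merging groups of vertices helps with both problems, but it may make an identifiable effect non-identifiable (Anand et al., 2023). Tikka et al. (2023) introduced transit clusters to control this loss. They gave conditions under which merging a transit cluster preserves identifiability, together with algorithms for enumerating the clusters. The identifiability results were later extended to data fusion (Tabell et al., 2026a) and to the larger class of coherent clusters (Nykänen et al., 2026).

A list of clusters does not tell the analyst which ones to merge. Tabell et al. (2026b) regard the exponential length of the list as a drawback of transit clusters and propose another class, conduits, which can be listed in $O(n^5m)$ time. For both classes, they reduce a graph by enumerating clusters and selecting disjoint ones greedily by size. A related optimization problem, causal DAG summarization, is NP-hard (Zeng et al., 2025). To our knowledge, it has not been asked whether the choice among transit clusters affects the final result.

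Similar questions are classical in graph decomposition. The maximal modules that avoid a given vertex are disjoint and can be found by refining a partition (Ehrenfeucht et al., 1994). We follow this general plan. The edges around a transit cluster form a directed split in the sense of Cunningham (1982). However, his decomposition theorem and the $O(m\log n)$ algorithm of Joeris et al. (2010) assume strong connectivity, and transit clusters must satisfy internal path conditions as well.

Our first contribution is a structure theorem. If at least one vertex is excluded from clustering, the maximal transit clusters are pairwise disjoint. Hence there is a unique coarsest clustering, and every order of merging reaches it. The assumption holds whenever a treatment or a response is kept as its own vertex.

Our second contribution is a deterministic $O(m\log^2 n)$ algorithm that finds the coarsest clustering without enumeration. It also handles the restriction to plain transit clusters, which preserve identifiability.

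Our third contribution concerns the family of all transit clusters. We give a seven-vertex graph on which the algorithm FindTrComp of Tikka et al. (2023) is incomplete. We then list all connected transit clusters in $\tilde O(n^3)$ time, where $\tilde O$ hides powers of $\log n$, and prove conditional lower bounds for counting.

Section 2 presents the structure theorem and Section 3 the algorithms. Section 4 applies them to causal diagrams, Section 5 gives illustrations, and Section 6 discusses what remains open. Proofs are in Appendix A.

## 2. Maximal Transit Clusters in DAGs

Throughout, $\mathcal G=(V,E)$ is a connected DAG with $n\ge2$ vertices and $m$ edges. Connectivity and components ignore edge directions. The parents and children of $v$ are $\mathrm{pa}(v)$ and $\mathrm{ch}(v)$. We say that $u$ *reaches* $v$ if there is a directed path, possibly of length zero, from $u$ to $v$.

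For $T\subseteq V$, let $P(T)$ and $C(T)$ be the parents and the children of $T$ that lie outside $T$. The pair $(P(T),C(T))$ is the *boundary* of $T$. The *receivers* $\mathrm{Re}(T)$ are the members of $T$ with a parent outside $T$, and the *emitters* $\mathrm{Em}(T)$ are those with a child outside $T$. A *port* is a receiver or an emitter. The graph $\mathcal G[T^=]$ is the induced subgraph $\mathcal G[T]$ without the edges into receivers and the edges out of emitters.

**Definition 1 (Transit cluster; Tikka et al., 2023).** A non-empty set $T\subsetneq V$ is a *transit cluster* if

- (T1) every receiver is a child of every vertex of $P(T)$;
- (T2) every emitter is a parent of every vertex of $C(T)$;
- (T3) every component of $\mathcal G[T^=]$ contains a port;
- (T4) if there are emitters, every receiver reaches an emitter;
- (T5) if there are receivers, every emitter is reached by a receiver.

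A *transit component* is a transit cluster $T$ for which $\mathcal G[T]$ is connected.

The definition is unchanged when all edges are reversed, and we use this symmetry freely. The next lemma is a form of the decomposition result of Tikka et al. (2023).

**Lemma 2.** *Let $T$ be a transit cluster.*

*(a) No directed path leaves $T$ and returns to it.*

*(b) The components of $\mathcal G[T]$ are transit components with the same boundary as $T$. Conversely, distinct transit components with a common boundary are disjoint and non-adjacent, and every non-empty union of them is a transit cluster.*

*Clustering* $T$ replaces it by one vertex with parents $P(T)$ and children $C(T)$. We use the invariance and modularity theorems of Tikka et al. (2023) in the following combined form.

**Proposition 3 (Tikka et al., 2023).** *Clustering a transit cluster of $\mathcal G$ gives a DAG $\mathcal G'$. A vertex set of $\mathcal G'$ is a transit cluster if and only if its preimage is a transit cluster of $\mathcal G$.*

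Applications restrict both the vertices that may be clustered and the vertices that may serve as ports.

**Definition 4 (Admissibility).** Fix sets $R\subsetneq V$ and $R_{\rm in},R_{\rm out}\subseteq V$. A transit cluster $T$ is *admissible* if $T\subseteq R$, $\mathrm{Re}(T)\subseteq R_{\rm in}$ and $\mathrm{Em}(T)\subseteq R_{\rm out}$.

We locate the maximal admissible clusters by cutting edges that cannot lie inside any admissible transit component. The procedure maintains a partition of $V$ into connected *parts*. Initially, the parts are the components of $\mathcal G[R]$ and the single vertices outside $R$. Every part is a proper subset of $V$, so it has a port.

For a vertex $v$ in a part $X$, put $o(v)=\mathrm{pa}(v)\setminus X$ and define the *label*
$$L(v)=\{o(y): y\in \mathrm{Re}(X),\ y\text{ reaches }v\text{ in }\mathcal G[X]\}.$$
We call $v$ *fed* if $L(v)\ne\emptyset$. A receiver is *leading* if it has no fed parent in $X$. The first receiver of $X$ in a topological order is leading.

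An *unfed component* is a component $Z$ of the subgraph induced by the unfed vertices of $X$. Every edge between $Z$ and $X\setminus Z$ goes from $Z$ to a fed vertex. We call these edges the *links* of $Z$.

**Definition 5 (Cutting rules).** The rules for a part $X$ are the following, together with the versions of rules 1–3 obtained by reversing all edges and replacing $R_{\rm in}$ by $R_{\rm out}$.

1. If $v\in\mathrm{Re}(X)\setminus R_{\rm in}$, cut all edges of $\mathcal G[X]$ at $v$.
2. If an unfed component contains an emitter of $X$, cut its links.
3. If $X$ violates (T1), choose a leading receiver $h$. Let $D=\{v\in X:L(v)=\{o(h)\}\}$, and let $D'$ consist of the other fed vertices of $X$. Cut all edges between $D$ and $D'$. Also cut all links of each unfed component that has links to both $D$ and $D'$.
4. If a component $Y$ of $\mathcal G[X^=]$ contains no port of $X$, cut all edges between $Y$ and $X\setminus Y$.

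A rule *applies* if it cuts at least one edge. The part $X$ is then replaced by the components that remain.

Each rule cuts exactly the edges between the classes of some partition of $X$. The cut edges are therefore always the edges between different parts, and fewer than $n$ rules can be applied in succession. The following two lemmas show that the rules cut neither too much nor too little.

**Lemma 6.** *If an admissible transit cluster $T$ lies in a part, no rule cuts an edge of $\mathcal G[T]$.*

**Lemma 7.** *If no rule applies to a part $X$ with $|X|\ge2$, then $X$ is an admissible transit component.*

It remains to account for disconnected clusters, which the next theorem does.

**Theorem 8 (Coarsest clustering).** *The maximal admissible transit clusters are pairwise disjoint. They are obtained by applying the rules until none applies, and then uniting those admissible parts that have the same boundary.*

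Let $\Pi^*$ be the partition of $V$ into these clusters and the remaining single vertices. Let $\mathcal G^*$ be the graph obtained by clustering all of them. Theorem 8 has two direct consequences.

**Corollary 9 (Overlapping unions).** *If transit clusters $S$ and $T$ intersect and $S\cup T\ne V$, then $S\cup T$ is a transit cluster.*

**Corollary 10 (Order independence).** *Cluster admissible transit clusters of size at least two in any order, adding each new vertex to $R$, $R_{\rm in}$ and $R_{\rm out}$. When no such cluster remains, the graph is $\mathcal G^*$.*

The assumption $R\neq V$ is necessary. In $1\to2\to3$, the maximal transit clusters are $\{1,2\}$ and $\{2,3\}$.

Corollary 9 has no counterpart for intersections. Take the tree with edges $x\to r$ and $r\to y_i\to z_i$ for $i=1,2$. Both sets $\{r,y_1,y_2,z_i\}$ are transit clusters, but their intersection violates (T2). In this respect transit clusters differ from modules.

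## 3. Clustering Algorithms

Theorem 8 gives the following algorithm.

> **Algorithm 1.** Coarsen$(\mathcal G,R,R_{\rm in},R_{\rm out})$
> 1. Cut all edges at vertices outside $R$.
> 2. While a rule of Definition 5 applies, apply it.
> 3. Unite the admissible parts that have equal boundaries.
> 4. Return the resulting partition and the clustered graph.

A direct implementation takes $O(nm)$ time. To improve on this, we avoid computing the labels and explore only the smaller of the sets $D$ and $D'$.

**Theorem 11.** *Algorithm 1 can be implemented to return $\Pi^*$ and $\mathcal G^*$ deterministically in $O(m\log^2 n)$ time.*

We turn to the family of all transit clusters, with no vertex excluded. By Lemma 2, it suffices to find the transit components. The algorithm FindTrComp of Tikka et al. (2023) addresses this task in $O(n^4+n^3m)$ time, but it is not complete.

**Proposition 12.** *In the DAG with edges*
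$$x_1\to x_2,\quad x_1\to r,\quad x_1\to z_2,\quad x_2\to r\to e\to y,\quad x_2\to z_1\to z_2\to y,$$
*the set $\{r,e\}$ is a transit component that FindTrComp, run without restrictions, does not return.*

Our replacement first reduces the problem to clusters without receivers. Number the vertices $1,\dots,n$ in a topological order, and put $\mathrm{pa}(0)=\mathrm{ch}(0)=\emptyset$. For $0\le p\le n$, let $\mathcal G_p$ be $\mathcal G$ without the edges $x\to y$ such that $x\le p$ and $y\in\mathrm{ch}(p)$. Thus $\mathcal G_0=\mathcal G$.

A *block* of $\mathcal G_p$ is either a component of $\mathcal G_p$ or a transit component without receivers within such a component. We write $C_p(B)$ for the children of $B$ outside $B$ in $\mathcal G_p$.

**Lemma 13.** *Let $T$ be a transit component with receivers, and let $p=\max P(T)$. Every component $B$ of $\mathcal G_p[T]$ is a block of $\mathcal G_p$, contains a child of $p$, and satisfies $C_p(B)=C(T)$.*

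Blocks can be read from the split decomposition of an undirected graph and then assembled into candidates. We store each candidate $S$ with its *profile*. This consists of the indicator vector of $S$ and the numbers $|\mathrm{pa}(v)\cap S|$ and $|\mathrm{ch}(v)\cap S|$ for all $v\in V$.

**Lemma 14.** *In $O(n^3)$ time one can compute a list of $O(n^2)$ sets, with their profiles, that includes every transit component.*

The expensive condition to test is (T3), since each candidate has its own graph $\mathcal G[T^=]$. These graphs have enough in common that their linear sketches can be assembled from two tables.

**Lemma 15.** *After preprocessing, one can decide in $O(n)$ time from the profile of a set whether it is a transit cluster. The preprocessing takes $O(n^2m)$ time deterministically, or $\tilde O(n^3)$ time with failure probability at most $1/n$.*

**Theorem 16 (Listing and counting).** *All transit components can be listed, and all transit clusters counted, in $O(n^2m)$ time deterministically, or in $\tilde O(n^3)$ time with failure probability at most $1/n$. The transit clusters can then be listed with $O(n)$ delay.*

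The exponent three is optimal for listing the components as vertex sets. In a directed path every proper subpath is a transit component, and their total size is $\Theta(n^3)$.

The output of counting is short, so it needs a different lower bound. Let $N(\mathcal H)$ be the number of transit clusters of $\mathcal H$.

**Theorem 17 (Hardness of counting).** *Let $I$ be a set of sources and $J$ a set of sinks in a connected DAG $\mathcal H$ with at least two vertices. Form $\mathcal H_I$ by giving each $i\in I$ a new parent $i^*$, form $\mathcal H_J$ by giving each $j\in J$ a new child $j^*$, and form $\mathcal H_{IJ}$ by doing both. Then*
$$N(\mathcal H_{IJ})-N(\mathcal H_I)-N(\mathcal H_J)+N(\mathcal H)=|\{(i,j)\in I\times J: i\text{ reaches }j\}|.$$
*Consequently, for $0<\varepsilon<1$:*

*(a) counting transit clusters in $O(m^{2-\varepsilon})$ time solves the orthogonal vectors problem for $k$ vectors of dimension $d$ in $O((kd)^{2-\varepsilon})$ time;*

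*(b) counting them in $O(n^{3-\varepsilon})$ time detects a triangle in an $n$-vertex graph in $O(n^{3-\varepsilon})$ time.*

The conclusion of (a) would refute the strong exponential time hypothesis (Williams, 2005). A combinatorial algorithm in (b) would give a truly subcubic combinatorial algorithm for Boolean matrix multiplication (Vassilevska Williams and Williams, 2018). The hardness of counting reachable pairs is known (see Borassi, 2016). The new part of Theorem 17 is the identity.

## 4. Coarsest Clusterings and Causal Inference

Let $\mathcal G$ now be a semi-Markovian causal diagram whose vertex set includes the unobserved confounders. These have no parents, and individual noise terms are omitted. A transit cluster is *plain* if its emitters and all parents of its receivers are observed.

Tikka et al. (2023) prove the following. If a plain transit cluster disjoint from $A\cup B$ is clustered into an observed vertex, then $p(x_A\mid\mathrm{do}(x_B))$ is identifiable from the observational distribution in the new diagram exactly when it is in the old one. Our results determine how far this operation can reduce a diagram.

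**Theorem 18.** *Let $K$ be a non-empty set of observed vertices. All maximal sequences of clusterings of plain transit clusters that avoid $K$ and have size at least two end in the same diagram $\mathcal G^*$. This diagram can be computed in $O(m\log^2 n)$ time. For all disjoint $A,B\subseteq K$, the effect $p(x_A\mid\mathrm{do}(x_B))$ is identifiable in $\mathcal G$ if and only if it is identifiable in $\mathcal G^*$.*

In particular, $\mathcal G^*$ is the unique smallest diagram that such clusterings can produce.

## 5. Illustrations

### 5.1 Applying the cutting rules

Consider the graph of Proposition 12 with $R=V\setminus\{x_2,y\}$ and $R_{\rm in}=R_{\rm out}=V$. The set $R$ is a single initial part, with receivers $r$ and $z_1$. The emitter $x_1$ is unfed, so rule 2 cuts $x_1\to r$ and $x_1\to z_2$.

In the new part $\{z_1,z_2\}$ we have $o(z_1)=\{x_2\}$ and $o(z_2)=\{x_1\}$, so rule 3 cuts $z_1\to z_2$. No further rule applies, and no two admissible parts share a boundary. The coarsest clustering merges $\{r,e\}$ and nothing else.

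### 5.2 Avoiding enumeration

Let a treatment $b$ affect a response $a$ through $k$ paths $b\to r_i\to e_i\to a$, and let $b$ and $a$ have an unobserved common parent. There are at least $2^k-1$ plain transit clusters that avoid $K=\{a,b\}$. Algorithm 1 finds the parts $\{r_i,e_i\}$ in step 1 and unites them in step 3. The result is the front-door graph.

## 6. Discussion

Once one vertex is protected, transit clustering has a canonical end result that can be found in near-linear time. Enumeration is needed only when intermediate clusterings are of interest, for example because they are easier to interpret.

The optimality of $\mathcal G^*$ is relative to transit clusters. Coherent clusters and conduits may reduce a diagram further. Identifiability conditions that refer to c-components inside a cluster are not covered by Definition 4. Our running times are theoretical bounds, and we have not evaluated an implementation.

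Two algorithmic questions remain. We do not know whether the near-cubic bound of Theorem 16 can be attained deterministically. For counting in sparse graphs, there is a gap between that bound and the quadratic conditional lower bound.

## Appendix A. Proofs

**Proof of Lemma 2.** (a) Suppose that a path leaves $T$ at an emitter $e$ and returns from $p\in P(T)$. By (T5), some receiver $r$ reaches $e$. By (T1), $p\to r$ is an edge, and this closes a directed cycle.

(b) The ports of a component $S$ of $\mathcal G[T]$ are the ports of $T$ that lie in $S$, and there is at least one. By (a), the paths in (T4) and (T5) stay within one component. Hence $S$ has a receiver if $T$ does, and an emitter if $T$ does. By (T1) and (T2), its boundary is that of $T$, and it inherits all five conditions.

Conversely, a connected set with boundary $(P,C)$ is a component of $\mathcal G-(P\cup C)$. Distinct such sets are therefore disjoint and non-adjacent. The ports of a union of them are the ports of its members, so the union inherits the five conditions. It is a proper subset of $V$ because $P\cup C\neq\emptyset$. ∎

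**Proof of Lemma 6.** Let $T\subseteq X$. A receiver of $X$ that lies in $T$ is a receiver of $T$, and likewise for emitters. In particular, the vertex of rule 1 is not in $T$.

For rules 2 and 3 we first prove a claim.

*Claim. If $T$ contains a fed vertex, then all ports of $T$ are fed, and all fed vertices of $T$ have the same label.*

Let $v\in T$ be fed. Consider a directed path in $\mathcal G[X]$ from any $y\in\mathrm{Re}(X)$ to $v$. Its first vertex in $T$ is a receiver $r_v$ of $T$, and $L(r_v)\subseteq L(v)$.

Now let $r$ be any receiver of $T$. If $y\in T$, then (T1) gives $o(r)=P(T)\setminus X=o(y)$. If $y\notin T$, the path contains a vertex of $P(T)$. That vertex is a parent of $r$, so $y$ reaches $r$ in $\mathcal G[X]$. In both cases $o(y)\in L(r)$, and hence $L(v)\subseteq L(r)$.

Thus all receivers of $T$ are fed. Taking $v$ to be a receiver shows that they have a common label. The two inclusions then show that every fed $v\in T$ has this label. The emitters are fed by (T5) and Lemma 2(a). This proves the claim.

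By the claim, no edge between $D$ and $D'$ lies in $\mathcal G[T]$. Suppose that a link of an unfed component $Z$ lies in $\mathcal G[T]$. Then $T$ contains a fed vertex, so no unfed vertex of $T$ is a port of $T$. Every such vertex therefore has all its neighbours in $T$.

Since $Z$ is connected and meets $T$, the set $T$ contains $Z$ and all neighbours of $Z$ in $\mathcal G$. Hence $Z$ contains no emitter of $X$, and all its links end in vertices with the same label. Neither rule 2 nor rule 3 cuts these links. The reversed rules follow by symmetry.

For rule 4, note that $Y$ has no port of $X$. Thus every edge leaving $Y$ ends in $\mathrm{Re}(X)$, and every edge entering $Y$ starts in $\mathrm{Em}(X)$. By symmetry, suppose that $\mathcal G[T]$ has an edge $y\to r$ with $y\in Y$ and $r\in\mathrm{Re}(X)$. Then $P(T)\not\subseteq X$, so (T1) gives $\mathrm{Re}(T)\subseteq\mathrm{Re}(X)$. Hence $Y$ contains no receiver of $T$.

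The graph $\mathcal G[T^=]$ is a subgraph of $\mathcal G[X^=]$, so the component of $y$ in it lies in $Y$. By (T3), $Y$ contains an emitter $q$ of $T$. By (T5), a directed path in $T$ leads from a receiver of $T$ to $q$. This path enters $Y$, so $T$ contains an emitter of $X$. Now (T2) gives $\mathrm{Em}(T)\subseteq\mathrm{Em}(X)$. This makes $q$ a port of $X$ in $Y$, a contradiction. ∎

**Proof of Lemma 7.** The part $X$ is connected, lies in $R$ and has a port. Every vertex has a neighbour in $X$, so rule 1 shows that $\mathrm{Re}(X)\subseteq R_{\rm in}$.

If (T1) failed, $D$ and $D'$ would both be non-empty, and rule 3 would separate them. If (T3) failed, a component without ports would be a proper subset of $X$, and rule 4 would apply. If (T5) failed, $X$ would have a receiver and an unfed emitter. The unfed component of that emitter would then have a link, and rule 2 would apply.

The remaining conditions follow by symmetry. ∎

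**Proof of Theorem 8.** Every admissible transit component lies in an initial part. By Lemma 6 and its connectivity, it stays within one part throughout the procedure. By Lemma 7, a final part that contains it is itself an admissible transit component.

Group the admissible final parts by boundary. By Lemma 2, the unions of the groups are admissible transit clusters, and they are pairwise disjoint. It suffices to show that every admissible transit cluster $T$ lies in one of them.

Let $T_1,\dots,T_k$ be the components of $\mathcal G[T]$. They are admissible and have a common boundary $(P,C)$. If each is a final part, we are done. Otherwise we may assume that a final part $X$ properly contains $T_1$, and we show that $T\subseteq X$.

Since $X$ is connected, it meets $P\cup C$. By symmetry, assume that it contains some $x\in P$. Suppose that $T_2$ is not contained in $X$, so that it is disjoint from $X$. Choose a receiver $r$ of $T_2$. Then $r\in C(X)$ and $P\cap X\subseteq\mathrm{Em}(X)$.

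By (T2), every emitter of $X$ is a parent of $r$. As $T_1$ and $T_2$ are non-adjacent, $T_1$ contains no emitter of $X$. It follows that $C\subseteq X$. If $C$ were non-empty, a directed path from $x$ through $T_2$ to $C$ would contradict Lemma 2(a) for $X$. Hence $C=\emptyset$.

No vertex of $T_1$ now reaches an emitter of $X$. By (T4) for $X$, the set $T_1$ contains no receiver of $X$ either. All edges between $T_1$ and $X\setminus T_1$ start in $P\cap X\subseteq\mathrm{Em}(X)$. Thus $T_1$ is a union of components of $\mathcal G[X^=]$ without ports, contrary to (T3). ∎

**Proof of Corollary 9.** Take $R=S\cup T$ and $R_{\rm in}=R_{\rm out}=V$. Maximal admissible clusters containing $S$ and $T$ intersect, so they coincide. This cluster equals $R$. ∎

**Proof of Corollary 10.** Suppose that an admissible cluster $T$ is replaced by a vertex $t$. Let $S'$ be a vertex set of the new graph, with preimage $S$. A vertex other than $t$ is a receiver of $S'$ exactly when it is a receiver of $S$. A receiver of $S$ inside $T$ is a receiver of $T$, so it lies in $R_{\rm in}$. The corresponding statements hold for emitters. By Proposition 3, $S'$ is therefore an admissible transit cluster exactly when $S$ is.

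By induction, this equivalence holds between $\mathcal G$ and every graph in the sequence. Every new vertex represents an admissible transit cluster of $\mathcal G$, so the current vertices represent a refinement of $\Pi^*$. If the refinement is strict, some maximal admissible cluster is the preimage of at least two current vertices, and another step is possible. ∎

**Proof of Theorem 11.** Correctness is Theorem 8. Let $\mathrm{vol}(S)$ be the sum of the degrees in $\mathcal G$ of the vertices of $S$. Call an edge *intact* if it has not been cut.

*Vertex status.* A vertex is a receiver of its part exactly when it has a cut incoming edge. It is fed exactly when some directed path ending in it contains a cut edge. These properties and their reversed versions are never lost once gained. We update them by propagating from newly cut edges, in $O(m)$ total time. Within the same bound, each vertex keeps the number of its intact edges and the number of fed parents in its part.

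*Connectivity.* We maintain the components of four graphs on $V$:

- $H_0$ has the intact edges;
- $H_1$ has the intact edges with both ends unfed;
- $H_2$ is the reversed version of $H_1$;
- $H_3$ has the intact edges that neither enter a receiver nor leave an emitter.

All four graphs only lose edges. The deterministic structure of Holm et al. (2001) supports edge updates and connectivity queries in $O(\log^2 n)$ amortized time. It therefore detects all splits of components in $O(m\log^2n)$ time.

When a component splits, we search its two sides alternately, as in Even and Shiloach (1981). The side of smaller volume gets a new name, in time proportional to its volume. Each vertex is renamed $O(\log n)$ times, so renaming costs $O(m\log n)$ in total.

Each component of $H_1$, $H_2$ and $H_3$ stores its numbers of receivers and emitters. It also stores a doubly linked list, with its length, of the incident intact edges that are absent from that graph. Updates cost $O(1)$ per cut edge and $O(\deg v)$ when a vertex $v$ changes status or name.

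For an unfed component, the stored list consists of its links. For a component of $H_3$ without ports, it consists of the edges that rule 4 cuts. Rules 2 and 4 thus find their edges in time proportional to the number of edges cut. Rule 1 costs $O(\deg v)$ and applies at most once to each $v$.

*Receiver classes.* We divide each part into classes according to $o(v)$. After a rule splits $X$, two vertices belong to the same class exactly when three conditions hold: they did so before, they lie in the same new part, and their newly cut incoming edges have the same tails.

We therefore refine the classes by each set of vertices renamed in $H_0$. Then, for each tail $x$ of a newly cut edge, we refine them by the set of heads of the newly cut edges from $x$. Refining a partition by a set takes time proportional to the size of the set (Paige and Tarjan, 1987), so the total cost is $O(m\log n)$.

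Within the same bound, each part keeps lists of its receiver classes and its leading receivers, and each class keeps lists of its members and its leading receivers. Emitters are treated symmetrically. Whether a rule applies can now be read from the stored counts, so we keep a worklist of applicable rules at constant cost per update. Step 1 is handled as a first batch of cuts from the one-part partition.

*Rule 3.* The set $D'$ consists of the vertices reachable along intact edges from receivers outside the class of $h$. A search lists it in $O(\mathrm{vol}(D'))$ time.

A vertex belongs to $D$ exactly when one of the following holds:

- it is a leading receiver in the class of $h$;
- it has a fed parent in $X$, all such parents are in $D$, and it is not a receiver of another class.

Hence $D$ can be listed in $O(\mathrm{vol}(D))$ time. We start from the leading receivers of the class and count, for each child encountered, how many of its fed parents have been listed.

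Run the two searches alternately until one finishes, and call its result $W$. Scanning the edges at $W$ finds all edges between $D$ and $D'$. It also gives the number of links into $W$ from each adjacent unfed component. Such a component has links to both sets exactly when this number is less than its total number of links. Apart from the edges cut, the cost is $O(\min\{\mathrm{vol}(D),\mathrm{vol}(D')\})$.

Let $X_0$ be a new part of largest volume. No new part meets both $D$ and $D'$, so the cost is $O(\mathrm{vol}(X\setminus X_0))$. For each vertex of $X\setminus X_0$, the volume of its part has at least halved. All applications of rule 3 therefore cost $O(m\log n)$.

Finally, the boundaries of the parts have total size $O(m)$. Steps 3 and 4 take $O(m\log n)$ time by sorting. ∎

**Proof of Proposition 12.** The set $\{r,e\}$ has the single receiver $r$, the single emitter $e$ and the edge $r\to e$. It is therefore a transit component.

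FindTrComp considers pairs of vertices $v,v'$ and forms sets $Z\subseteq\mathrm{ch}(v)$ and $W\subseteq\mathrm{pa}(v')$. When $\mathrm{ch}(v)$ and $\mathrm{pa}(v')$ are non-empty, $Z$ consists of the children of $v$ that reach $\mathrm{pa}(v')$, and $W$ consists of the parents of $v'$ reached from $\mathrm{ch}(v)$. The algorithm deletes the edges into $Z$ and out of $W$, and lets $A$ be the set of vertices still connected to $Z\cup W$. It returns only components of $\mathcal G[A]$.

For $\{r,e\}$ to be such a component, we need $x_1,x_2,y\notin A$. The edges $x_1\to r$ and $e\to y$ must then be deleted. Since $Z\cup W\subseteq A$, this forces $r\in Z$ and $e\in W$. Hence $v\in\{x_1,x_2\}$ and $v'=y$.

If $v=x_1$, then $x_2\in Z\subseteq A$. If $v=x_2$, then $Z=\{r,z_1\}$ and $W=\{e,z_2\}$. The edge $x_1\to z_2$ then survives, so $x_1\in A$. Both cases are contradictory. ∎

**Proof of Lemma 13.** We have $\mathrm{Re}(T)=\mathrm{ch}(p)\cap T$, and by the choice of $p$ no edge entering $T$ belongs to $\mathcal G_p$. All receivers exceed $p$, and by (T5) so do all emitters. Thus $\mathcal G_p$ retains the edges leaving $T$ and all directed paths that start at a receiver. The edges deleted inside $T$ end in receivers, so $\mathcal G[T^=]$ is a subgraph of $\mathcal G_p[T]$.

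By (T3), $B$ contains a port of $T$. By (T4), (T5) and Lemma 2(a), it contains a receiver, and also an emitter if $C(T)\ne\emptyset$. In $\mathcal G_p$, no edge enters $B$, the emitters of $B$ are $\mathrm{Em}(T)\cap B$, and each of them has $C(T)$ as its set of outside children.

If $C(T)=\emptyset$, then $B$ is a component of $\mathcal G_p$. Otherwise only (T3) remains to be checked for $B$ in $\mathcal G_p$. Every vertex of $B$ is connected in $\mathcal G[T^=]$ to a port of $T$. If this port is a receiver, continue along a directed path until the first emitter. The resulting walk lies in $\mathcal G_p[B]$ and uses no edge out of an emitter. ∎

**Proof of Lemma 14.** A *split* of a connected undirected graph is a bipartition, with at least two vertices on each side, whose crossing edges form a complete bipartite graph. We use the following theorem of Cunningham (1982), as formulated by Gioan et al. (2014, Theorems 2.17 and 2.18).

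There is a tree with $O(n)$ edges whose leaves are the vertices of the graph. The *branches* at an internal node are the leaf sets of the subtrees left when that node is removed. The *frontier* of a branch is the set of its vertices with a neighbour outside it. Every split either corresponds to a tree edge or partitions the branches at a node of one of two types.

- At a *clique node*, any two frontiers are completely joined.
- At a *star node*, the frontier of one central branch is completely joined to all other frontiers, and the other branches are pairwise non-adjacent.

The tree can be computed in linear time (Dahlhaus, 2000; Charbit et al., 2012).

Fix $p$. We produce $O(n)$ candidates in $O(n^2)$ time. In this proof, profiles also record the corresponding counts in $\mathcal G_p$. Profiles are additive over disjoint unions, so a disjoint union or the removal of a subset costs $O(n)$.

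*Step 1: listing the blocks.* For each component $H$ of $\mathcal G_p$, list its vertex set, its single vertices, their complements in $H$, and both sides of every edge of its split tree. Any other block $B$ in $H$ is a side of a split, because it has no receivers and satisfies (T2). It is therefore a union of at least two, but not all, branches at a clique or star node.

At a clique node, choose one frontier vertex from each branch. These vertices are pairwise adjacent, and no edge enters $B$. The chosen vertices inside $B$ therefore precede those outside $B$. Sort the branches by their chosen vertices and list the union of every prefix.

At a star node, $B$ contains the central branch because $B$ is connected. Its emitters are then exactly the central frontier. A branch with an edge directed into the central branch lies in $B$, since no edge enters $B$. Any other non-central branch is attached only by edges out of the central frontier, so (T3) excludes it from $B$. The node thus determines $B$, and we list this one set.

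The list has $O(n)$ sets and includes all blocks. Frontiers and the edges into a central branch can be read from profiles, so the step takes $O(n^2)$ time. For $p=0$ we output the list itself, which covers the transit components without receivers. Assume from now on that $p\ge1$.

*Step 2: making the sets disjoint.* Discard every set that has an entering edge in $\mathcal G_p$ or contains no child of $p$. Group the remaining sets by $C=C_p(B)$, using radix sort.

Each set of a group is a union of components of $\mathcal G_p-C$, and a block of the group is a single such component. Hence any set of the group that meets a block contains it. Scan each group by increasing size, and retain a set if it is disjoint from those already retained. One copy of every block in the group is retained.

*Step 3: assembling.* For a retained set $B$, let $w(B)$ be the number of vertices of $\mathrm{ch}(p)\setminus C$ that lie in $B$ or have a parent in $B$ in $\mathcal G$. Within each group, insert the retained sets in order of non-decreasing $w$. At each insertion, merge the new set with all current unions adjacent to it in $\mathcal G$, and output the result. Each insertion or merge costs $O(n)$, and there are fewer merges than insertions.

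Let $T$ be a transit component with $\max P(T)=p$. By Lemma 13, it is a union of retained sets in the group $C(T)$. Each of these has $w(B)\le|\mathrm{Re}(T)|$, because every vertex counted lies in $\mathrm{ch}(p)\cap T$.

Any other retained set $B'$ of that group is disjoint from $T\cup C(T)$. If it is adjacent to $T$, it contains a vertex of $P(T)$. Then $w(B')$ counts all of $\mathrm{Re}(T)$ and also a child of $p$ inside $B'$, so $w(B')>|\mathrm{Re}(T)|$. All sets in $T$ are therefore inserted before any other set adjacent to $T$. Since $T$ is connected, the last of these insertions outputs $T$. ∎

**Proof of Lemma 15.** For $0\le p,c\le n$, let $\mathcal G^{p,c}$ be $\mathcal G$ without the edges into $\mathrm{ch}(p)$ and the edges out of $\mathrm{pa}(c)$. The preprocessing computes the reachability relation of $\mathcal G$ in $O(nm)$ time, and the components of every $\mathcal G^{p,c}$. Separate graph searches find these components in $O(n^2m)$ time.

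For the faster bound we use the sketch of Ahn et al. (2012). It is a random map $\sigma$ from vertex pairs to integer vectors of polylogarithmic size, computable in polylogarithmic time, with the following property. For any fixed graph $H$ whose edges are oriented from smaller to larger vertices, the components of $H$ can be recovered from the vectors
$$s_H(v)=\sum_{v\to y\text{ in }H}\sigma(v,y)-\sum_{x\to v\text{ in }H}\sigma(x,v)$$
in $\tilde O(n)$ time, with failure probability at most $(n+1)^{-3}$.

Draw $\sigma$ once. In $\tilde O(nm)$ time, tabulate
$$\alpha(v,p)=\sum_{y\in\mathrm{ch}(v)\setminus\mathrm{ch}(p)}\sigma(v,y),\qquad \beta(v,c)=\sum_{x\in\mathrm{pa}(v)\setminus\mathrm{pa}(c)}\sigma(x,v).$$
Then
$$s_{\mathcal G^{p,c}}(v)=\mathbf 1[v\notin\mathrm{pa}(c)]\,\alpha(v,p)-\mathbf 1[v\notin\mathrm{ch}(p)]\,\beta(v,c).$$
Each pair $(p,c)$ thus costs $\tilde O(n)$. A union bound over the $(n+1)^2$ pairs gives the stated failure probability.

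Now take the profile of a non-empty set $T\subsetneq V$. It gives the ports and the boundary of $T$. Condition (T1) says that every receiver has exactly $|P(T)|$ outside parents, and (T2) is symmetric.

If both hold, choose $p\in P(T)$ and $c\in C(T)$, using $0$ when the set is empty. Then $\mathrm{Re}(T)=\mathrm{ch}(p)\cap T$ and $\mathrm{Em}(T)=\mathrm{pa}(c)\cap T$. No edge of $\mathcal G^{p,c}$ joins $T$ to its complement, and $\mathcal G^{p,c}[T]=\mathcal G[T^=]$. The stored components therefore decide (T3).

If $c\ne0$, condition (T4) says that every receiver reaches $c$. Condition (T5) is symmetric. All these tests take $O(n)$ time. ∎

**Proof of Theorem 16.** Test the candidates of Lemma 14 using Lemma 15, and group those that pass by boundary. Scan each group by increasing size, retaining a set if it is disjoint from those already retained.

Each set in the group $(P,C)$ is a union of components of $\mathcal G-(P\cup C)$. Hence one copy of every transit component is retained. A disconnected cluster is discarded, because its components are smaller and lie in the same group. Beyond the preprocessing, these steps take $O(n^3)$ time.

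If the groups contain $k_1,k_2,\dots$ transit components, then Lemma 2 gives
$$N(\mathcal G)=\sum_i(2^{k_i}-1).$$
Running through the non-empty subsets of each group lists all transit clusters with $O(n)$ delay. ∎

**Proof of Theorem 17.** Each pair $\{i^*,i\}$ or $\{j,j^*\}$ is a transit cluster, and clustering it amounts to deleting the starred vertex. Say that a set *separates* a pair if it contains exactly one of its vertices.

By Proposition 3, $N(\mathcal H_J)$ counts the transit clusters of $\mathcal H_{IJ}$ that separate no pair $\{i^*,i\}$. Likewise, $N(\mathcal H_I)$ counts those that separate no pair $\{j,j^*\}$, and $N(\mathcal H)$ counts those that separate no pair of either kind. By inclusion and exclusion, the left side of the identity counts the transit clusters $T$ that separate some $\{i^*,i\}$ and some $\{j,j^*\}$.

Suppose that $i^*\in T$ and $i\notin T$. By (T2), $i^*$ is the only emitter, and by (T5) there are no receivers. Since $i^*$ is isolated in $\mathcal H_{IJ}[T^=]$, (T3) gives $T=\{i^*\}$. This set separates no pair $\{j,j^*\}$. Hence $i\in T$ and $i^*\notin T$. Symmetrically, $j\in T$ and $j^*\notin T$.

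Conditions (T1) and (T2) now give the boundary $(\{i^*\},\{j^*\})$. The graph $\mathcal H_{IJ}-\{i^*,j^*\}$ is connected, so $T$ is its entire vertex set. This set has the single receiver $i$ and the single emitter $j$, and no internal edge is removed in (T3). It is therefore a transit cluster exactly when $i$ reaches $j$. This proves the identity.

For the consequences we use DAGs with three layers $I,M,J$. To make such a graph connected, add a sink $z$ with parents $I\cup M$, and then a source with children $J\cup\{z\}$. This does not change reachability from $I$ to $J$.

(a) Let $I$ and $J$ be the two sets of vectors and $M$ the set of coordinates. Add $i\to\ell$ when $i_\ell=1$, and $\ell\to j$ when $j_\ell=1$. There are $O(kd)$ edges. An orthogonal pair exists exactly when fewer than $|I||J|$ pairs are reachable.

(b) Let the layers be copies of the vertex set of an undirected graph $\Gamma$. For each ordered pair $(u,v)$ of adjacent vertices, add $u_I\to v_M$ and $u_M\to v_J$. Count the reachable pairs before and after also adding the edges $u_I\to v_J$ for these pairs. The count rises by less than $2|E(\Gamma)|$ exactly when $\Gamma$ has a triangle. ∎

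**Proof of Theorem 18.** Let $R=V\setminus K$. Let $R_{\rm in}$ consist of the vertices without unobserved parents, and let $R_{\rm out}$ consist of the observed vertices. The admissible transit clusters are then exactly the plain ones that avoid $K$.

Clustering such a set creates an observed vertex without unobserved parents. Every other remaining vertex keeps its unobserved parents. Thus the result is again a semi-Markovian diagram, and admissibility in the sense of Corollary 10 keeps the same meaning at every step.

Corollary 10 gives uniqueness, and Theorem 11 gives the running time. The statement on identifiability follows by applying the result quoted in Section 4 at each step. ∎
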